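# Distributed Learning With Dithered Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplink traffic often decides how quickly a model can be trained over a network. The GD-SEC method of Chen, Blum, Takáč and Sadler withholds small entries of each worker's gradient difference. It keeps the rate of gradient descent, but its savings are only empirical. We develop **A**ccelerated **G**radient **D**escent with **D**ithered **S**parsification (AGD-DS) in the same protocol. For an $L$-smooth, $\mu$-strongly convex objective, it needs $\tilde O(\sqrt{L/\mu})$ iterations for every outcome of its random choices. With $M$ workers in dimension $d$, it transmits $\tilde O(Md+\sqrt{\Lambda/\mu})$ entries in expectation, where $\Lambda$ measures gradient differences in the $\ell_{2/3}$ quasi-norm. For convex workers with diagonal smoothness constants $\ell_{m,i}$, this is at most $\tilde O(Md+\sum_{m,i}\sqrt{\ell_{m,i}/\mu})$. The method uses one scalar threshold and needs no local constants. On heterogeneous problems, the bound improves on those of existing accelerated compression methods by polynomial factors.

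## I. Introduction

When training data are spread over devices with slow wireless links, sending gradients can cost more than computing them. We study
$$\min_{\theta\in\mathbb R^d}f(\theta),\qquad f(\theta):=\sum_{m=1}^Mf_m(\theta),\tag{1}$$
where worker $m$ holds $f_m$. The sum is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. In each iteration a server broadcasts a point, and every worker computes one gradient and uploads a sparse vector.

The main theorem of [1] shows that GD-SEC reaches relative error $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. It does not exclude that all $n=Md$ entries are sent every time. The experiments in [1] suggest much more: workers and coordinates with small smoothness constants transmit rarely. Our goal is a method for which this behavior is provable, at the accelerated rate.

### A. Related Work

We normalize all bounds to (1) and omit logarithms in this discussion.

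Compression of gradient differences appears in DIANA [2], and censoring of small differences in LAG [3]. The framework of [4] combines compression with censoring at unaccelerated rates. Geometrically decreasing gradient errors are known to preserve acceleration [5], and accelerated rates are available for event-triggered ADMM [6]. The guarantees in [5], [6] concern accuracy rather than the number of transmissions.

Accelerated unbiased compression is the closest line of work. For convex workers with a common smoothness constant $\ell$, ADIANA [7], as analyzed in [8], sends $n(1+\sqrt{\ell/\mu})$ entries. ADIANA+ [9] samples entries with fixed probabilities tuned to known smoothness matrices. Let $\ell_{m,i}$ be their diagonal entries. When the probabilities are at most $1/2$, its bound is no smaller than $(n\sum_{m,i}\ell_{m,i}/\mu)^{1/2}$. Sampling whole workers according to known constants $L_m$ costs $d(M+\sum_m\sqrt{L_m/\mu})$ entries [10].

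A different approach has all workers report along common directions. Accelerated coordinate descent [11] sends $M\sum_i\sqrt{L^i/\mu}$ entries, where $L^i$ is the coordinate-wise constant of $f$. For quadratics with Hessian $H$, CORE [12] sends $M\operatorname{tr}(H^{1/2})/\sqrt\mu$ numbers. These two bounds can be smaller or larger than ours.

We borrow several ideas. Unbiased sampling in proportion to magnitude is from [13], and resetting a reference with probability proportional to distance resembles online facility location [14]. Pulling iterates toward a past point is the negative momentum of Katyusha [15]. Reference points on several time scales are used in [16].

### B. Our Contributions, Notation and Paper Organization

Under the assumptions of [1, Theorem 1], we replace $\kappa$ by $\sqrt\kappa$ in the rate. Our main contribution is a bound on the entries transmitted at that rate. It replaces $(n\sum\ell_{m,i})^{1/2}$ by $\sum\sqrt{\ell_{m,i}}$, and further by the smaller quantity $\sqrt\Lambda$, without knowledge of any of these constants. For quadratics, we also bound the traffic of each worker on each coordinate, in terms of the coordinate-wise constants of [1].

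We write $\|\cdot\|$ for the Euclidean norm, $[v]_i$ for an entry of $v$, and $u_i$ for the $i$-th unit vector. The minimizer is $\theta^*$, and
$$F:=f-f(\theta^*),\qquad D(x,\theta):=f(x)-f(\theta)-\langle\nabla f(\theta),x-\theta\rangle .$$
The notation $\tilde O$ hides powers of $\log(n\kappa/\epsilon)$.

Section II presents the algorithm and Section III its guarantees. Section IV works out two examples, and Section V concludes. Proofs are in the appendices.

## II. Algorithm Development

### A. Communication Model and Saving Strategies

As in [1], we count only the uplink and treat transmitted values as exact. Write $\nabla f=\sum_{e=1}^ng_e$, where each *component* $g_e:\mathbb R^d\to\mathbb R^d$ belongs to one worker and costs one transmission. By default, components are single entries: $e=(m,i)$, $g_e=[\nabla f_m]_iu_i$ and $n=Md$. Blocks of coordinates are also allowed.

Three strategies work together.

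- **State variables.** The state $h_e$ is the value of $g_e$ at its last transmission. Only differences from it are sent.
- **Dithered sparsification.** Each difference is compared with a random threshold. This makes the server's estimate unbiased, so the error accumulator of GD-SEC is not needed.
- **Multiscale momentum.** The server pulls its iterate toward moving averages on all dyadic time scales up to $\sqrt\kappa$. This limits the variation of the gradients on every scale, so the server need not know which scale suits which component.

### B. Implementation of AGD-DS

Set $\rho=\kappa^{-1/2}$, $J=1+\lfloor\log_2(1/\rho)\rfloor$, and $\beta_j=2^{-j}$ for $0\le j<J$. Then $\rho\le\beta_{J-1}<2\rho$. Fix weights $c_j\ge1/(2J)$ with sum one, by default $c_j=1/J$. Define
$$\alpha_j:=c_j\Big(\beta_j-\frac\rho2\Big)\ge\frac{c_j\beta_j}2\ge\frac{\beta_j}{4J},\qquad\gamma:=1-\frac\rho8,\qquad\xi_k:=\gamma^k\xi_0 .\tag{2}$$

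**Algorithm 1 (AGD-DS).**

*Input:* $L$, $\mu$, $\theta^0$ and $\xi_0>0$.

*Initialize:* $y^0=z^0=w_j^0=\theta^0$. The workers upload $h_e^0=g_e(\theta^0)$ for all $e$, and the server stores $h^0=\sum_eh_e^0$.

For $k=0,\dots,K-1$:

1. The server broadcasts $\xi_k$ and
$$\theta^k=\frac{\rho(1-\rho)z^k+(1-\rho/2)y^k+\sum_j\alpha_jw_j^k}{\rho(1-\rho)+(1-\rho/2)+\sum_j\alpha_j}.\tag{3}$$
2. The owner of each component $e$ computes $\Delta_e^k=g_e(\theta^k)-h_e^k$ and draws $U_e^k$ independently and uniformly from $(0,1)$. If
$$\|\Delta_e^k\|>\xi_kU_e^k,\tag{4}$$
it sends $\Delta_e^k$ and sets $h_e^{k+1}=g_e(\theta^k)$. Otherwise it sets $h_e^{k+1}=h_e^k$.
3. With $p_e^k:=\min\{1,\|\Delta_e^k\|/\xi_k\}$, the server computes
$$\begin{aligned}\hat g^k&=h^k+\sum_{e\text{ sent}}\Delta_e^k/p_e^k,&h^{k+1}&=h^k+\sum_{e\text{ sent}}\Delta_e^k,\\ y^{k+1}&=\theta^k-\hat g^k/L,&z^{k+1}&=(1-\rho)z^k+\rho\theta^k-\rho\hat g^k/\mu,\\ w_j^{k+1}&=(1-\beta_j)w_j^k+\beta_j\theta^k.\end{aligned}\tag{5}$$

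*Output:* $y^K$.

Let $\mathbb E_k$ denote expectation given the draws before iteration $k$. Put $P^k=\sum_ep_e^k$ and $r^k=\hat g^k-\nabla f(\theta^k)$. Component $e$ is sent with probability $p_e^k$. Its contribution to $r^k$ vanishes if $p_e^k\in\{0,1\}$. Otherwise it equals $\xi_k(\mathbf 1_{\text{sent}}-p_e^k)\Delta_e^k/\|\Delta_e^k\|$. The contributions are conditionally independent, so
$$\mathbb E_kr^k=0,\qquad\mathbb E_k\|r^k\|^2\le\xi_k^2P^k,\qquad\|r^k\|\le n\xi_k .\tag{6}$$

## III. Convergence Analysis

Convergence needs only the first assumption below. Either of the other two gives a communication bound. We abbreviate $\delta_e=\delta_e(x,\theta):=\|g_e(x)-g_e(\theta)\|$.

**Assumption 1.** Each $f_m$ is differentiable, and $f$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** For all $x,\theta$, we have $\big(\sum_e\delta_e^{2/3}\big)^3\le2\Lambda D(x,\theta)$.

**Assumption 3.** There are $\ell_e>0$ such that $\sum_e\delta_e^2/\ell_e\le2D(x,\theta)$ for all $x,\theta$.

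The next lemma relates these constants to familiar ones. Part (i) shows that Assumption 2 is automatic in the setting of [1], even with nonconvex workers. We call $f_m$ *$\mathbf L_m$-smooth* if its Bregman divergence is at most $\frac12(x-\theta)^\top\mathbf L_m(x-\theta)$.

**Lemma 1.** *Let Assumption 1 hold.*

(i) *If each $f_m$ is $L_m$-smooth, single entries satisfy Assumption 2 with $\Lambda=d^2(\sum_mL_m^{2/3})^3/\mu$.*

(ii) *If each $f_m$ is also convex and $L_m^i$-smooth along coordinate $i$, one may take*
$$\sqrt\Lambda=\sum_m\min\Big\{d\sqrt{L_m},\ \Big(\sum_i(L_m^i)^{1/3}\Big)^{3/2}\Big\}.$$

(iii) *If each $f_m$ is convex and $\mathbf L_m$-smooth with $\mathbf L_m\succ0$, the components $g_{m,i}=[\mathbf L_m^{-1/2}\nabla f_m]_i\,\mathbf L_m^{1/2}u_i$ satisfy Assumption 3 with $\ell_{m,i}=[\mathbf L_m]_{ii}$.*

(iv) *Assumption 3 implies Assumption 2 with $\sqrt\Lambda=\sum_e\sqrt{\ell_e}$.*

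The proof is in Appendix A. For diagonal $\mathbf L_m$, the components in (iii) are the ordinary entries, and nobody needs to know $\mathbf L_m$. In general they are the encoding of [9], which costs one number per component when the server knows $\mathbf L_m$.

For any function $\phi$ on $\mathbb R^d$, define the averages
$$\mathcal A_j^0[\phi]=\phi(w_j^0),\qquad\mathcal A_j^{k+1}[\phi]=(1-\beta_j)\mathcal A_j^k[\phi]+\beta_j\phi(\theta^k).$$
Thus $\mathcal A_j^k$ integrates against a probability distribution with mean $w_j^k$. Put $D_j^k:=\mathcal A_j^k[D(\cdot,\theta^k)]$. Our Lyapunov function and its dissipation are
$$\mathbb L^k:=F(y^k)+\frac\mu2\|z^k-\theta^*\|^2+\sum_jc_j\mathcal A_j^k[F],\qquad\mathcal D^k:=\sum_j\alpha_jD_j^k .$$

**Lemma 2.** *Under Assumption 1,*
$$\sqrt{\mathbb L^{k+1}}\le\sqrt{(1-\rho/2)\mathbb L^k-\mathcal D^k}+\|r^k\|/\sqrt L,\tag{7}$$
$$\mathbb E_k\mathbb L^{k+1}\le(1-\rho/2)\mathbb L^k-\mathcal D^k+\xi_k^2P^k/L .\tag{8}$$

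Appendix B gives the proof. Inequality (7) yields the rate.

**Theorem 1 (strongly convex).** *Under Assumption 1, for every $\xi_0>0$ and every outcome of the draws,*
$$f(y^k)-f(\theta^*)\le\Big(1-\frac1{8\sqrt\kappa}\Big)^{2k}\max\Big\{\mathbb L^0,\frac{64n^2\xi_0^2}\mu\Big\}.$$

In (8), each expected transmission adds at most $\xi_k^2/L$ to the Lyapunov function. On the other hand, frequent transmissions require the gradients to vary, which makes $\mathcal D^k$ large. Balancing these effects gives our main result. Let $N_K$ be the number of transmissions in the first $K$ iterations, excluding initialization.

**Theorem 2 (transmitted entries).** *Let Assumption 1 hold. Then*
$$\mathbb EN_K\le2sK+L\mathbb L^0/\xi_0^2\tag{9}$$
*in each of the following cases.*

(a) *Assumption 2 holds and $s=7Jn\rho+578J^3\sqrt{\Lambda/L}$.*

(b) *Assumption 3 holds and*
$$s=\sum_e\min\Big\{1,\ \min_j\Big(2\beta_j+\frac{40\ell_e}{Lc_j\beta_j}\Big)\Big\}\le4n\rho+32\sqrt{\frac JL}\sum_e\sqrt{\ell_e}.\tag{10}$$

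The theorems are proved in Appendices C and D. As a concrete choice, take
$$\xi_0=\sqrt\kappa\,\|\nabla f(\theta^0)\|,\tag{11}$$
which the server knows after initialization. (If it is zero, $\theta^0$ is optimal.) We have $\mathbb L^0\le3F(\theta^0)$ and $2\mu F\le\|\nabla f\|^2\le2LF$. Hence $L\mathbb L^0/\xi_0^2\le3/2$, and $F(y^K)\le\epsilon F(\theta^0)$ holds with certainty after
$$K=\big\lceil4\sqrt\kappa\,\ln(128n^2\kappa^2/\epsilon)\big\rceil$$
iterations. For $\epsilon\le1/2$, the expected total number of transmissions in cases (a) and (b) is, respectively,
$$O\Big(\Big(nJ+J^3\sqrt{\frac\Lambda\mu}\Big)\log\frac{n\kappa}\epsilon\Big)\quad\text{and}\quad O\Big(\Big(n+\sqrt J\sum_e\sqrt{\frac{\ell_e}\mu}\Big)\log\frac{n\kappa}\epsilon\Big).\tag{12}$$

The factor $\sqrt J$ can be avoided on homogeneous problems. Suppose the server knows $\bar\ell=\frac1n\sum_e\ell_e$. It can then put weight $c_j\ge1/2$ on the $\beta_j$ nearest to $\sqrt{\bar\ell/L}$. Both bounds in (12) remain valid, and (10) also gives $O(n(1+\sqrt{\bar\ell/\mu})\log(n\kappa/\epsilon))$. This recovers the ADIANA and ADIANA+ expressions of Section I-A.

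For quadratics we can bound each entry separately. This is the setting of the experiment on coordinate-wise constants in [1].

**Theorem 3 (quadratic).** *Let Assumption 1 hold, let $f_m$ be quadratic with Hessian $H_m$, and put $H=\sum_mH_m$. Define*
$$\lambda_m^i=[H_mH^{-1}H_m]_{ii},\qquad\sigma_m^i=(J\lambda_m^i/\mu)^{1/3},\qquad\Gamma=\max_i\sum_m\sigma_m^i .$$
*Use (11) and $K\ge\sqrt\kappa$. The expected number $N_m^i$ of transmissions of entry $(m,i)$ in $K$ iterations satisfies*
$$N_m^i=O\big(\rho K[1+\sigma_m^i(M^{1/3}+\Gamma^{1/2})]\big),\qquad\sum_mN_m^i=O\big(\rho K[M+\Gamma^{3/2}]\big).$$

The proof is in Appendix E. For convex workers, $0\preceq H_m\preceq H$ gives $\lambda_m^i\le L_m^i$. If all $L_m^i\le\lambda$, the total is $\tilde O(Md(1+\sqrt{M\lambda/\mu}))$. This matches the worst-case count of [11] for these constants, within $\tilde O(\sqrt\kappa)$ iterations.

Finally, (12) is tight up to logarithms when the components are long blocks. Call a method *zero-respecting* if it has two properties:

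- each message for component $e$ is a linear combination of the values of $g_e$ at points already broadcast;
- each broadcast point, and the output, is zero wherever all earlier messages are zero.

Its decisions about when to transmit are arbitrary. Algorithm 1 with $\theta^0=0$ is such a method.

**Proposition 1 (blocks).** *Prescribe $\ell_e\ge9\mu$ for every worker–block pair $e$. Let $L=\max_e\ell_e$ and $0<\epsilon<1/(2\kappa)$. For sufficiently long blocks, there is an instance satisfying Assumptions 1 and 3 on which every zero-respecting method with $\mathbb EF(\mathrm{output})\le\epsilon F(0)$ sends, in expectation, at least*
$$\frac16\sum_e\sqrt{\frac{\ell_e}\mu}\,\ln\frac1{2\kappa\epsilon}$$
*messages.*

Appendix F adapts the construction of [10], [17] to prove this. The proposition also shows that the exponent $2/3$ cannot be raised for general components. If all $\ell_e=\ell$ and $2/3<q\le2$, the $\ell_q$ version of Assumption 2 holds with $\sqrt\Lambda=n^{1/q-1/2}\sqrt\ell$. This is polynomially smaller than the necessary $n\sqrt\ell$.

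## IV. Examples

The following comparisons are between proved bounds. We report no experiments.

### A. Workers With Different Dominant Features

Split the coordinates into $M$ equal groups. Let worker $m$ be convex with diagonal smoothness constant $\ell/t^2$ on group $m+t \pmod M$, for $t=1,\dots,M$. Let $\mu=\ell/M^2$. We may take $L=2\ell$, and
$$\sum_e\sqrt{\ell_e/\mu}\le Md(1+\ln M).$$
Up to logarithms, the guarantees for this class are as follows.

| Method | Transmitted entries |
|---|---|
| GD-SEC [1] | $M^3d$ |
| Nesterov [17], ADIANA [8], worker sampling [10] | $M^2d$ |
| Coordinate descent [11], CORE (quadratics) [12] | $M^2d$ |
| ADIANA+ [9], any probabilities | no better than $M^{4/3}d$ |
| AGD-DS | $Md$ |

To check the ADIANA+ row, let $q_e$ be its sampling probabilities and $\omega_e=1/q_e-1$. Its iteration bound is at least of order
$$\sqrt\kappa+\Big(\max_e\omega_e\cdot\max_e\omega_e\ell_e/\mu\Big)^{1/2}.$$
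If $rd$ entries have $q_e>1/2$, they contribute $\Omega(rMd)$. The set $S$ of remaining entries contributes $\Omega((|S|\sum_{e\in S}\ell_e/\mu)^{1/2})$. For $r\le M/4$ this is $\Omega(Md\sqrt{M/(r+1)})$. The total is $\Omega(M^{4/3}d)$ for every $r$.

### B. Multiclass Logistic Regression

Here $\sqrt\Lambda$ improves even on $\sum_e\sqrt{\ell_e}$. Let $\theta$ be a $C\times d_0$ matrix, so $n=MCd_0$. Let $f_m$ be the sum of the softmax cross-entropy losses over worker $m$'s samples, plus $\frac\mu{2M}\|\theta\|^2$. Put $G=\sum_t\|x_t\|_1^2$, where $x_t$ ranges over all feature vectors.

The Bregman divergence $D^{(t)}$ of the $t$-th loss is the Kullback–Leibler divergence between the two predicted distributions. For the unregularized part, the Pinsker and Cauchy–Schwarz inequalities give
$$\sum_e\delta_e\le\sum_t\|x_t\|_1\sqrt{2D^{(t)}}\le\Big(2G\sum_tD^{(t)}\Big)^{1/2}.$$
Also $(\sum_e\delta_e^{2/3})^3\le n(\sum_e\delta_e)^2$. Adding the regularizer by (13) below yields $\sqrt\Lambda\le\sqrt{nG}+n\sqrt{\mu/M}$. Thus AGD-DS sends $\tilde O(n+\sqrt{nG/\mu})$ entries.

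For fixed features, the coefficient of $\mu^{-1/2}$ grows as $\sqrt C$. In the bounds of [8]–[11] it grows at least linearly in $C$. Indeed, any class can have predicted probability $1/2$, so the coordinate-wise constant for any class and feature $i$ is at least $[x_t]_i^2/4$ for each local sample.

## V. Conclusions

With one dithered threshold and $O(1+\log\kappa)$ moving averages at the server, sparsified gradient differences attain the accelerated rate with provable savings. The savings adapt to the smoothness of individual workers and coordinates. Our communication bounds hold in expectation, and the server needs $L$ and $\mu$. We have not removed the logarithmic factors. Our lower bound covers zero-respecting methods with block messages, and we do not prove one for scalar entries.

## Appendix A: Proof of Lemma 1

Hölder's inequality gives $\sum_i|[v]_i|^{2/3}\le d^{2/3}\|v\|^{2/3}$. Apply it to $v_m=\nabla f_m(x)-\nabla f_m(\theta)$. Since $\|v_m\|^2\le L_m^2\|x-\theta\|^2\le2L_m^2D/\mu$, summing over $m$ proves (i).

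Next suppose that $f$ is a sum of convex pieces, and that piece $t$ satisfies Assumption 2 with constant $\Lambda_t$ and its own divergence $D^{(t)}$. Subadditivity of $a\mapsto a^{2/3}$ and Hölder's inequality give
$$\sum_e\delta_e^{2/3}\le\sum_t(2\Lambda_tD^{(t)})^{1/3}\le\Big(\sum_t\sqrt{\Lambda_t}\Big)^{2/3}(2D)^{1/3}.\tag{13}$$

Let $D^{(m)}$ be the divergence of a convex $f_m$. The function $D^{(m)}(\cdot,\theta)$ is nonnegative, has gradient $v_m$ at $x$, and is as smooth as $f_m$. Take a descent step from $x$ along $v_m$, along $u_i$, or along $\mathbf L_m^{-1}v_m$. Nonnegativity then gives, respectively,
$$\|v_m\|^2\le2L_mD^{(m)},\qquad[v_m]_i^2\le2L_m^iD^{(m)},\qquad v_m^\top\mathbf L_m^{-1}v_m\le2D^{(m)}.$$
The first two inequalities and (13) prove (ii). The third proves (iii), because there $\delta_{m,i}^2=[\mathbf L_m^{-1/2}v_m]_i^2[\mathbf L_m]_{ii}$. Part (iv) follows from $\sum_e\delta_e^{2/3}\le(\sum_e\delta_e^2/\ell_e)^{1/3}(\sum_e\sqrt{\ell_e})^{2/3}$. ∎

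## Appendix B: Proof of Lemma 2

Drop the index $k$, and write $g=\nabla f(\theta)$ and $Z(z)=\frac\mu2\|z-\theta^*\|^2$. Let $\bar y,\bar z,\bar{\mathbb L}$ be the values that $y^{k+1},z^{k+1},\mathbb L^{k+1}$ would take if $r=0$.

Expanding the square, and using convexity of $Z$ and $\rho^2/\mu=1/L$, gives
$$Z(\bar z)\le(1-\rho)Z(z)+\rho Z(\theta)-\rho\langle g,\theta-\theta^*\rangle-\rho(1-\rho)\langle g,z-\theta\rangle+\frac{\|g\|^2}{2L}.$$
Strong convexity gives $\langle g,\theta-\theta^*\rangle\ge F(\theta)+Z(\theta)$. Smoothness gives $F(\bar y)\le F(\theta)-\|g\|^2/(2L)$. Therefore
$$F(\bar y)+Z(\bar z)\le(1-\rho)\big(Z(z)+F(\theta)\big)-\rho(1-\rho)\langle g,z-\theta\rangle .\tag{14}$$
By (3), the last term equals $(1-\rho/2)\langle g,y-\theta\rangle+\sum_j\alpha_j\langle g,w_j-\theta\rangle$. Moreover,
$$\langle g,y-\theta\rangle\le F(y)-F(\theta),\qquad\langle g,w_j-\theta\rangle=\mathcal A_j[F]-F(\theta)-D_j .$$
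Substitute these into (14), and add $\sum_jc_j\big((1-\beta_j)\mathcal A_j[F]+\beta_jF(\theta)\big)$ to both sides. On the right, the coefficient of $F(\theta)$ is $-\rho/2+\sum_j(c_j\beta_j-\alpha_j)=0$. The coefficient of $\mathcal A_j[F]$ is $c_j(1-\rho/2)$. Hence
$$\bar{\mathbb L}\le(1-\rho/2)\mathbb L^k-\mathcal D^k .\tag{15}$$
This argument is valid for arbitrary initial $y^0,z^0,w_j^0$.

Now $y^{k+1}=\bar y-r/L$ and $z^{k+1}=\bar z-\rho r/\mu$. By smoothness,
$$\mathbb L^{k+1}\le\bar{\mathbb L}-\langle b,r\rangle+\|r\|^2/L,\qquad b:=\nabla f(\bar y)/L+\rho(\bar z-\theta^*).$$
The vector $b$ does not depend on the current draws, so (6) and (15) give (8). Furthermore,
$$\|b\|\le\sqrt{2F(\bar y)/L}+\sqrt{2Z(\bar z)/L}\le2\sqrt{\bar{\mathbb L}/L}.$$
Thus $\mathbb L^{k+1}\le(\sqrt{\bar{\mathbb L}}+\|r\|/\sqrt L)^2$, which gives (7). ∎

## Appendix C: Proof of Theorem 1

Let $B=\max\{\sqrt{\mathbb L^0},8n\xi_0/\sqrt\mu\}$, so that $n\xi_0/\sqrt L\le\rho B/8$. If $\sqrt{\mathbb L^k}\le\gamma^kB$, then (6) and (7) give
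$$\sqrt{\mathbb L^{k+1}}\le(1-\rho/4)\gamma^kB+\gamma^k\rho B/8=\gamma^{k+1}B .$$
The claim follows by induction, since $F(y^k)\le\mathbb L^k$. ∎

## Appendix D: Proof of Theorem 2

We first bound the transmissions of one component by its variation. A *potential* is a nonnegative sequence $\psi^k$ with $\psi^0=0$, where $\psi^k$ is determined by the draws before iteration $k$.

**Lemma 3.** *Fix a component $e$.*

(a) *There is a potential such that*
$$p_e^k+\mathbb E_k\psi^{k+1}-\psi^k\le7J\rho+52JR_e^k,\qquad R_e^k:=\sum_j\mathcal A_j^k\Big[\min\Big\{\beta_j,\frac{\delta_e(\cdot,\theta^k)}{\xi_k}\Big\}\Big].$$

(b) *For every $j$ and $0<t\le1/\beta_j$, there is a potential such that*
$$p_e^k+\mathbb E_k\psi^{k+1}-\psi^k\le\frac2t+\frac{5t}{2\xi_k^2}\big\|g_e(\theta^k)-\mathcal A_j^k[g_e]\big\|^2 .$$

*Proof.* Write $g=g_e(\theta^k)$, $h=h_e^k$, $p=p_e^k$ and $R=R_e^k$. Note that $\gamma^{-1}\le1+\rho/7$.

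(a) Consider the truncated distances $d_j^k(v,v')=\min\{1,\|v-v'\|/(\beta_j\xi_k)\}$, and define
$$\eta_j^k(v)=\mathcal A_j^k\big[d_j^k(v,g_e(\cdot))\big],\qquad\Phi^k(v)=\sum_{q=0}^{J-1}\min\Big\{1,\ 2\sum_{j\le q}\eta_j^k(v)\Big\}.$$
Take $\psi^k=2\Phi^k(h_e^k)$. We have $0\le\Phi^k\le J$ and $R=\sum_j\beta_j\eta_j^k(g)$. Averaging the triangle inequality gives
$$d_j^k(v,g)\le\eta_j^k(v)+\eta_j^k(g).\tag{16}$$
It follows that
$$\eta_j^{k+1}(v)\le\gamma^{-1}\big[(1-\beta_j)\eta_j^k(v)+\beta_jd_j^k(v,g)\big]\le\gamma^{-1}\big[\eta_j^k(v)+\beta_j\eta_j^k(g)\big].$$
Since $\min\{1,x/\gamma\}\le\min\{1,x\}+\rho/7$, we obtain $\Phi^{k+1}(v)\le\Phi^k(v)+2JR+J\rho/7$ for every $v$. The next state is $g$ with probability $p$, and $h$ otherwise. Therefore
$$p+\mathbb E_k\psi^{k+1}-\psi^k\le Q+4JR+\tfrac27J\rho,\qquad Q:=p\big(1+2\Phi^k(g)-2\Phi^k(h)\big).$$

It remains to show that $Q\le6J\rho+48JR$. We always have $Q\le3Jp$, which suffices if $p<\beta_{J-1}$ or $p\le16R$.

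Otherwise choose $l$ with $\beta_l\le p<2\beta_l$. Then $R<\beta_l/8$ and $d_l^k(h,g)=1$. By (16), $\eta_l^k(h)\ge1-R/\beta_l>1/2$. Every term of $\Phi^k(h)$ with $q\ge l$ therefore equals one, so $\Phi^k(h)\ge J-l$.

The $q$-th term of $\Phi^k(g)$ is at most $2R/\beta_q$. Its terms with $q\le l$ thus total at most $4R/\beta_l<1/2$, and the others total at most $J-1-l$. Hence $\Phi^k(g)\le\Phi^k(h)-1/2$ and $Q\le0$.

(b) Let $\bar g^k=\mathcal A_j^k[g_e]$, $a=\|g-\bar g^k\|/\xi_k$ and $b=\|h-\bar g^k\|/\xi_k$. Take $\psi^k=\frac76tb$. Since $\|\bar g^{k+1}-\bar g^k\|=\beta_ja\xi_k$,
$$\tfrac67\,\mathbb E_k\psi^{k+1}\le\gamma^{-1}tW,\qquad W:=pa+(1-p)b+\beta_ja .$$
Either $p=1$ or $b\le a+p$, and in both cases $W\le2a+p$. Also $\gamma^{-1}t\le t+1/7$ and $t\beta_j\le1$. Therefore
$$\tfrac67\big(p+\mathbb E_k\psi^{k+1}-\psi^k\big)\le p(1+ta-tb)+\tfrac97a .$$
We claim that $p(1+ta-tb)\le(1+2ta)^2/(4t)$. This is clear if $1+ta-tb\le0$. Otherwise use $p\le a+b$ and apply the AM–GM inequality to $(ta+tb)(1+ta-tb)$.

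The right side is thus at most $\frac1{4t}+\frac{16}7a+ta^2$. Since $2a\le1/t+ta^2$, this is at most $\frac{39}{28t}+\frac{15}7ta^2$. Multiplying by $7/6$ proves (b). ∎

*Proof of Theorem 2.* In each case we construct a potential $\Psi^k$ satisfying
$$P^k+\mathbb E_k\Psi^{k+1}-\Psi^k\le s+\frac{L\mathcal D^k}{2\xi_k^2}.\tag{17}$$

(a) Sum the potentials of Lemma 3(a) over $e$. We use $\min\{\beta,x\}\le\beta^{1/3}x^{2/3}$, Assumption 2 and Jensen's inequality, followed by Hölder's inequality and (2):
$$\sum_eR_e^k\le\sum_j\Big(\frac{2\Lambda\beta_jD_j^k}{\xi_k^2}\Big)^{1/3}\le2J\Big(\frac{\Lambda\mathcal D^k}{\xi_k^2}\Big)^{1/3}.$$
For $b,x\ge0$ one has $bx^{1/3}\le x/2+(2b/3)^{3/2}$. Taking $x=L\mathcal D^k/\xi_k^2$ and $b=104J^2(\Lambda/L)^{1/3}$ proves (17).

(b) If the term of $e$ in (10) equals one, use the zero potential and $p_e^k\le1$. Otherwise let $j=j(e)$ attain the inner minimum, and apply Lemma 3(b) with
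$$\frac1{t_e}=\beta_j+\frac{20\ell_e}{Lc_j\beta_j}.$$
Then $2/t_e$ is the term of $e$ in (10), and $t_e\le L\alpha_j/(10\ell_e)$. Jensen's inequality and Assumption 3 give
$$\sum_{e:\,j(e)=j}\frac{5t_e}2\big\|g_e(\theta^k)-\mathcal A_j^k[g_e]\big\|^2\le\frac{L\alpha_j}4\,\mathcal A_j^k\Big[\sum_e\frac{\delta_e(\cdot,\theta^k)^2}{\ell_e}\Big]\le\frac{L\alpha_jD_j^k}2 .$$
Summing over $j$ proves (17).

For the inequality in (10), put $x=\sqrt{40J\ell_e/L}$. The term of $e$ is at most $\min\{1,\min_j2(\beta_j+x^2/\beta_j)\}$. If $x\ge1$, this is at most $x$. If $\beta_{J-1}\le x<1$, choosing $\beta_j\in[x,2x)$ gives at most $5x$. If $x<\beta_{J-1}$, choosing $j=J-1$ gives at most $4\rho+2x$. Finally, $5\sqrt{40}<32$.

We now deduce (9) from (17). Let $X^k=\gamma^2L\mathbb L^k/\xi_k^2$. Since $1-\rho/2\le\gamma^2$, inequality (8) gives
$$\mathbb E_kX^{k+1}\le X^k-L\mathcal D^k/\xi_k^2+P^k .$$
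Adding twice (17) cancels the dissipation:
$$P^k+\mathbb E_k\big[X^{k+1}+2\Psi^{k+1}\big]\le X^k+2\Psi^k+2s .$$
Take expectations and sum over $k<K$. Since $\mathbb EN_K=\sum_{k<K}\mathbb EP^k$, this proves (9). ∎

## Appendix E: Proof of Theorem 3

Fix $j$. For quadratic $f$, the recursions (3) and (5) for $y,z,w_j$ are affine, and their matrix coefficients are polynomials in $H$. Hence
$$\theta^k-w_j^k=v^k+\sum_{\tau<k}T_{k-\tau-1}(H)\,r^\tau .$$
Here $v^k$ is the value of $\theta^k-w_j^k$ in the run without errors. The polynomial $T_t(\lambda)$ is the value of $\theta^t-w_j^t$ in the error-free run on the scalar function $\lambda x^2/2$, started from $y^0=-1/L$, $z^0=-\rho/\mu$ and all averages zero. For $\lambda\in[\mu,L]$, that run has $\mathbb L^0\le1/L$.

In any error-free run, (15) gives $\sum_k\gamma^{-2k}\mathcal D^k\le\mathbb L^0$. Jensen's inequality and (2) give $\mathcal D^k\ge\beta_jD(w_j^k,\theta^k)/(4J)$. Applying both facts to these runs yields
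$$\sum_k\gamma^{-2k}(v^k)^\top Hv^k\le\frac{8J\mathbb L^0}{\beta_j},\qquad\sum_t\gamma^{-2t}T_t(H)^2\preceq\frac{8J}{L\beta_j}H^{-1}.\tag{18}$$

Let $N_*=\max_i\sum_mN_m^i$. The errors $r^\tau$ are martingale differences. By the derivation of (6), their covariance matrices $\Sigma_\tau$ are diagonal and satisfy $\sum_{\tau<K}\Sigma_\tau/\xi_\tau^2\preceq N_*I$.

Fix $e=(m,i)$ and let $b=H_mu_i$, so that $b^\top H^{-1}b=\lambda_m^i$. The norm in Lemma 3(b) equals $|b^\top(\theta^k-w_j^k)|$. Orthogonality of martingale differences gives the first inequality below. The second uses Cauchy–Schwarz, (18), $L\mathbb L^0/\xi_0^2\le3/2$ and $\gamma^{-2}\le3/2$:
$$\begin{aligned}\sum_{k<K}\frac{\mathbb E|b^\top(\theta^k-w_j^k)|^2}{\xi_k^2}&\le\sum_k\frac{(b^\top v^k)^2}{\xi_k^2}+N_*\sum_t\gamma^{-2t-2}\,b^\top T_t(H)^2b\\&\le\frac{12J\lambda_m^i}{L\beta_j}(1+N_*).\end{aligned}$$

Put $B=(1+N_*)/(\rho K)$ and $x=\rho\sigma_m^iB^{1/3}$. Summing Lemma 3(b) with $t=1/\beta_j$ gives
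$$N_m^i/K\le2\beta_j+30x^3/\beta_j^2$$
for every $j$. Also $N_m^i\le K$. The three cases for $x$ used in Appendix D now give
$$N_m^i\le K(4\rho+34x)=\rho K\big(4+34\sigma_m^iB^{1/3}\big).$$
Sum over $m$ and maximize over $i$. Since $\rho K\ge1$, we get $B\le5M+34\Gamma B^{1/3}$. Thus $B\le\max\{10M,(68\Gamma)^{3/2}\}$, and both claims follow. ∎

## Appendix F: Proof of Proposition 1

Divide each block into $M$ groups of $T$ coordinates, one group for each worker. Each pair $e$ then owns one group. Let $f_m$ be the sum, over the groups of worker $m$, of
$$\phi_e(x)=\frac{\ell_e-\mu}8\Big[(x_1-b_e)^2+\sum_{t<T}(x_t-x_{t+1})^2+(1-q_e)x_T^2\Big]+\frac\mu2\|x\|^2,$$
where $q_e=(\sqrt{\ell_e}-\sqrt\mu)/(\sqrt{\ell_e}+\sqrt\mu)$. The Hessian of $\phi_e$ lies between $\mu I$ and $\ell_eI$, so Assumptions 1 and 3 hold. Since $q_e+q_e^{-1}-2=4\mu/(\ell_e-\mu)$, the minimizer of $\phi_e$ is $x_t=b_eq_e^t$.

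Let $S=\sum_e\sqrt{\ell_e}$. Choose $b_e$ so that this minimizer has squared norm $\sqrt{\ell_e}/S$. Choose $T$ so that $q_e^{2T}\le\kappa\epsilon$ for every $e$. Then $\|\theta^*\|=1$ and $F(0)\le L/2$.

The Hessian of $\phi_e$ is tridiagonal, and its linear term involves only $x_1$. By induction, after $\nu_e$ messages for $e$, only the first $\nu_e$ coordinates of its group can be nonzero at the server. The remaining coordinates carry at least a fraction $q_e^{2\nu_e}-q_e^{2T}$ of that minimizer's squared norm.

Because $\ell_e\ge9\mu$, we have $q_e\ge\exp(-3\sqrt{\mu/\ell_e})$. For the output $\hat\theta$, strong convexity and Jensen's inequality therefore give
$$\kappa\epsilon\ge\mathbb E\|\hat\theta-\theta^*\|^2\ge\mathbb E\sum_e\frac{\sqrt{\ell_e}}S\exp\Big(-6\nu_e\sqrt{\frac\mu{\ell_e}}\Big)-\kappa\epsilon\ge\exp\Big(-\frac{6\sqrt\mu}S\,\mathbb E\sum_e\nu_e\Big)-\kappa\epsilon .$$
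Rearranging proves the claim. ∎
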